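# Stochastic blockmodel approximation from few vertex pairs: Optimal design and efficient estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known minimax estimators of a general graphon take exponential time, and the efficient ones are polynomially less accurate. We show that this gap depends on which vertex pairs are observed. Suppose that $Q$ pairs of one $n$-vertex graph may be inspected. For $Q\le n^{3/2-\gamma}$, a fixed staircase-shaped design and a polynomial-time algorithm attain the minimax rate up to logarithms, for balanced blockmodels with any number of blocks and for every Hölder exponent in $(0,1]$. No separation or monotonicity is assumed. For Lipschitz graphons and $n^{1+\gamma}\le Q\le n^{3/2-\gamma}$, the risk is optimal up to a constant and the running time is nearly linear in $Q$. For larger budgets a gap reappears. We determine its exponent with a low-degree lower bound that holds for every design.

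## 1 Introduction

Graphons describe networks without committing to a parametric family. A symmetric measurable function $w:[0,1]^2\to[0,1]$ generates an undirected graph $G$ as follows. The vertices receive independent uniform labels $u_1,\dots,u_n$, and given the labels the edges are independent with
$$\Pr(G[i,j]=1\mid u)=P_{ij}:=w(u_i,u_j),\qquad i<j .$$

Airoldi, Costa and Chan (2013) estimate $P$ by stochastic blockmodel approximation (SBA). They pick pivot vertices, attach each vertex to a pivot with a similar slice $w(u_i,\cdot)$, and average the edges between blocks. They note that slices can be compared on a subset of the vertices, so the whole graph need not be read. Their consistency theorem, however, takes this subset to have size $\Theta(n)$, and it needs two graphs with the same labels.

Later work found a gap between statistics and computation. Suppose that about $Q$ pairs are observed uniformly at random. For $K$ blocks the minimax mean squared error is $(n\log K+K^2)/Q$ (Gao et al., 2015, 2016; see also Klopp et al., 2017). Singular value thresholding gives only $nK/Q$ (Chatterjee, 2015; Xu, 2018). For Lipschitz graphons the two rates are about $n/Q$ and $(n/Q)^{2/3}$. Luo and Gao (2024) give low-degree evidence that a gap is unavoidable. The efficient optimal methods that we know of need extra structure, such as monotone degrees (Chan and Airoldi, 2014) or conditions on the block parameters (Gaucher and Klopp, 2021).

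The pivots of SBA suggest a different question: which $Q$ pairs should be inspected, and how well can an efficient algorithm then estimate all of $P$? For $K$ blocks of comparable size, our answer is
$$\frac{n+K^2}{Q}+\min\Big\{\frac{K}{\sqrt Q},\frac1{\sqrt n}\Big\},\tag{1}$$
up to a factor $n^{\gamma}$ for any fixed $\gamma>0$. A polynomial-time algorithm attains (1), with an oracle inequality valid for every graphon. No procedure, even an adaptive one, avoids the first term. No low-degree estimator avoids the second, whatever the design. When $Q\le n^{3/2}$ the first term dominates for every $K$, and the gap disappears.

The algorithm first compares few vertices on many pairs. It then repeatedly uses the groups it has found to classify more vertices on fewer pairs each. Building a classifier of accuracy $\delta$ in this way takes about $K/\delta^2$ pairs, where a spectral method takes $K^2/\delta^2$.

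Several ingredients have precedents. Pivots and the product form of our distance estimate come from SBA. Zhang et al. (2017) replace the second graph by nearby vertices, and reach accuracy $\sqrt{\log n/n}$ by reading all pairs. Growing clusters from a seed is common in clustering with noisy queries (Mazumdar and Saha, 2017). Yun and Proutiere (2014) and Basu et al. (2026) study query budgets for community recovery. Seeded designs close a computational gap in compressed sensing (Krzakala et al., 2012). Thresholds given by the smaller of a spectral and a non-spectral term appear in Even et al. (2024) and Chin et al. (2025). Mardia et al. (2024) prove low-degree bounds over all designs for planted clique detection.

## 2 Staircase blockmodel approximation: Procedure

### 2.1 Assumptions on graphons

Throughout, $n\le Q\le\binom n2$, $2\le K\le n$, and $\gamma\in(0,1/2)$ is fixed. The loss is
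$$\mathrm{MSE}(\widehat P)=\binom n2^{-1}\sum_{i<j}(\widehat P_{ij}-P_{ij})^2 .$$
A *design* is a set of pairs, possibly random, that is independent of the graph and its labels. An *adaptive* procedure may choose each pair after seeing the earlier answers.

Let $\mathcal B_K$ be the set of step graphons whose blocks all have measure at least $1/K$. The upper bound assumes nothing about $w$, and is stated in terms of
$$\mathrm{app}_K(w)=\inf_{\bar w\in\mathcal B_K}\|w-\bar w\|_2^2 .$$
For $0<\alpha\le1$, let $\mathcal H_\alpha$ be the set of graphons with
$$|w(x,y)-w(x',y')|\le L(|x-x'|^\alpha+|y-y'|^\alpha).$$
These satisfy $\mathrm{app}_K(w)\le4L^2K^{-2\alpha}$. Piecewise Lipschitz graphons satisfy $\mathrm{app}_K(w)=O(K^{-2})$, with a constant that also depends on the shortest piece. Constants $c,C>0$ depend only on $\gamma,\alpha,L$.

### 2.2 Similarity between a vertex and a team

The algorithm has an accuracy parameter $\delta\in(0,1]$. Put $\Lambda=\log n$ and
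$$J=\lceil1/\gamma\rceil,\qquad M=\lceil200K\Lambda\rceil,\qquad b(m)=\Big\lceil\frac{2\Lambda}{m\delta^2}\Big\rceil,$$
$$m_*=\min\Big\{\lceil1/\delta\rceil,\Big\lfloor\frac n{40JM}\Big\rfloor\Big\},\qquad m_t=\lceil m_*^{t/J}\rceil .$$

Vertices are compared on a set $S$ of other vertices, called *probes*. Give $\mathbb R^S$ the inner product $\langle g,h\rangle_S=|S|^{-1}\sum_s g(s)h(s)$. Let $y_i=(G[i,s])_{s\in S}$, and let $y_A$ be the average of $y_j$ over $j\in A$.

There are $M$ pivots. Pivot $a$ is represented by a *team*, a pair $(A_a,A'_a)$ of disjoint sets of $m$ vertices each. For an orthogonal projection $\Pi$ of $\mathbb R^S$, define the score$$\widehat d(i,a)=\langle y_i-\Pi y_{A_a},\;y_i-\Pi y_{A'_a}\rangle_S .\tag{2}$$
The two halves of the team play the role of the two graphs in SBA. The projection serves only to save time.

### 2.3 Blocking the vertices under load constraints

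To *block* a set $R$ of at least $M$ vertices, called rows, we find a map $z$ from $R$ to the pivots that minimizes $\sum_{i\in R}\widehat d(i,z(i))$ subject to
$$\Big\lfloor\frac{|R|}{2M}\Big\rfloor\le|z^{-1}(a)|\le\Big\lceil\frac{2|R|}M\Big\rceil\quad\text{for every pivot }a.\tag{3}$$
This is a minimum-cost flow problem. The upper limit stops a poor team from attracting many vertices. The lower limit gives every pivot enough vertices for its next team.

### 2.4 Main algorithm

**Algorithm 1.** Split the vertices into halves $V,V'$. The pivot, row and probe sets in Steps 1–3 are disjoint subsets of $V$, fixed in advance.

1. *Pair the pivots.* On $b(1)$ probes, find a permutation $\sigma$ of the pivots, without fixed points, that minimizes $\sum_a\|y_a-y_{\sigma(a)}\|_S^2$. Give $a$ the team $(\{a\},\{\sigma(a)\})$.
2. *Grow the teams.* For $t=1,\dots,J$, block $4Mm_t$ new rows using $b(m_{t-1})$ new probes and $\Pi=I$. Replace the team of $a$ by two disjoint $m_t$-subsets of $z^{-1}(a)$.
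3. *Prepare the last probes.* Take a new set $S_*$ of size $b(m_*)$. If $|S_*|\ge M$, block it using $b(m_*)$ further probes and $\Pi=I$, and let $\Pi_*$ average over the resulting blocks. Otherwise let $\Pi_*=I$.
4. Block $V'$ using the probes $S_*$ and $\Pi=\Pi_*$.
5. Repeat Steps 1–4 with $V$ and $V'$ exchanged. This gives at most $2M$ blocks in all.
6. *Form the histogram.* Sample each pair independently with probability $\rho=(n\Lambda+M^2)/(\delta\binom n2)$. For a pair of blocks spanning $N$ vertex pairs, of which $E$ are sampled and are edges, set $\widehat P_{ij}=\min\{1,E/(\rho N)\}$. If the sample has more than twice its expected size, do not inspect it and return zero.

Each step inspects all pairs that join its probes to its rows or to the set from which the current teams were drawn. The inspected pairs therefore form a design. The output is stored as $n$ block labels and a table.

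For large budgets we replace Steps 1 and 2 by a **spectral start**. Take the $M$ pivots, $4Mm_*$ rows and $4Mm_*$ probes. Stack the vectors $y_i$ of the pivots and rows in uniformly random order, and compute a best rank-$K$ approximation, with rows $\widehat y_i$. Block the rows with the scores $\|\widehat y_i-\widehat y_a\|_S^2$, and form teams with halves of size $m_*$.

## 3 Staircase blockmodel approximation: Theory of estimation

This section states the results and outlines the arguments. Complete proofs are in the appendices.

### 3.1 Concentration of the score

Write $f_i=(P_{is})_{s\in S}$ and $\xi_i=y_i-f_i$. Define $f_A$ and $\xi_A$ by averaging.

**Lemma 1.** Fix the labels, $\Pi$, and disjoint sets $\{i\},A_a,A_a',S$ with $|A_a|=|A_a'|=m\le2/\delta$ and $|S|=b(m)$. Put $x=f_i-\Pi f_{A_a}$ and $x'=f_i-\Pi f_{A'_a}$. With probability at least $1-n^{-5}$,
$$\big|\widehat d(i,a)-\|\xi_i\|_S^2-\langle x,x'\rangle_S\big|\le\tfrac1{16}\big(\|x\|_S^2+\|x'\|_S^2\big)+C\delta .$$
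If $|S|=b(1)$ and $j\notin S\cup\{i\}$, the same bound holds with $x=x'=f_i-f_j$ when $\widehat d(i,a)$ is replaced by $\|y_i-y_j\|_S^2-\|\xi_j\|_S^2$.

The term $\|\xi_i\|_S^2$ is the same for all teams, so it does not affect the blocking. The number of probes needed is inversely proportional to the team size. This is why all rounds of Step 2 cost about the same.

### 3.2 Risk and the number of blocks

**Theorem 1.** For a suitable $\delta$, Algorithm 1, with or without the spectral start, runs in polynomial time, inspects a design of at most $Q$ pairs, and satisfies, for every graphon $w$,
$$\mathbb E\,\mathrm{MSE}\le C\left[\mathrm{app}_K(w)+\frac{n\log n+K^2\log^2n}{Q}+\min\Big\{\frac{K\log n}{\sqrt Q},\,n^{-1/2+\gamma}\Big\}\right].$$
The choice of $\delta$ and of the start depends only on $n,K,Q,\gamma$.

*Outline.* Compare each blocking with one that respects the blocks of a good approximation $\bar w$. Lemma 1 and the constraints (3) show that a round increases the error by at most a constant factor. The number of rounds is bounded.

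For $w\in\mathcal H_\alpha$, take the better of $K=\lceil Q^{1/(2\alpha+2)}\rceil$ and $K=\lceil Q^{1/(4\alpha+2)}\rceil$. This gives
$$\mathbb E\,\mathrm{MSE}\le C\log^2 n\left[\frac nQ+Q^{-\frac{\alpha}{\alpha+1}}+\min\big\{Q^{-\frac{\alpha}{2\alpha+1}},\,n^{-1/2+\gamma}\big\}\right].\tag{4}$$

Often $K$ needs no tuning. If $Q\le n^{3/2-\gamma}$, the single choice $K=\lfloor\sqrt{n/\log n}\rfloor$ has risk at most $Cn\log n/Q$ on all of $\mathcal B_K$ and on every $\mathcal H_\alpha$ with $\alpha\ge1/2$. A smaller $K$ saves time.

**Corollary 1.** Let $w$ be Lipschitz or piecewise Lipschitz, and let $n^{1+\gamma}\le Q\le n^{3/2-\gamma}$. With $K=\lceil\sqrt{Q/n}\rceil$, Algorithm 1 inspects at most $Q$ pairs, has risk $O(n\log n/Q)$, and runs in time $Q(\log n)^{O(1)}$.

### 3.3 Optimality

**Theorem 2.** Every adaptive procedure that inspects at most $Q$ pairs satisfies
$$\sup_{\mathcal B_K}\mathbb E\,\mathrm{MSE}\ge c\min\Big\{1,\frac{n\log K+K^2}Q\Big\},\qquad
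\sup_{\mathcal H_\alpha}\mathbb E\,\mathrm{MSE}\ge c\Big(\frac{n\log(2Q/n)}Q+Q^{-\frac\alpha{\alpha+1}}\Big).$$

Thus the risk in Corollary 1 is optimal up to a constant. Since reading a pair takes time, its running time is also optimal up to logarithms, with no complexity assumption.

An estimator has *degree $D$* if each $\widehat P_{ij}$ is a polynomial of degree at most $D$ in the inspected entries. The coefficients may depend on the design. Polylogarithmic degree is a standard proxy for polynomial time (Schramm and Wein, 2022).

**Theorem 3.** Let $D\ge1$.

(a) For every design with at most $Q$ pairs, every degree-$D$ estimator satisfies
$$\sup_{\mathcal B_K}\mathbb E\,\mathrm{MSE}\ge\frac c{D^6}\min\Big\{\frac K{\sqrt Q},\frac1{\sqrt n}\Big\},\qquad
\sup_{\mathcal H_\alpha}\mathbb E\,\mathrm{MSE}\ge\frac c{D^6}\min\Big\{Q^{-\frac\alpha{2\alpha+1}},\frac1{\sqrt n}\Big\}.$$

(b) Suppose instead that each pair is observed independently with probability $Q/\binom n2$. Then the maximal risk of a degree-$D$ estimator is at least $cD^{-6}\min\{1,nK/Q\}$ on $\mathcal B_K$ for $K\le\sqrt n$, and at least $cD^{-6}(n/Q)^{2/3}$ on $\mathcal H_1$.

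*Outline.* Both theorems use a blockmodel with random signs. Theorem 2 bounds the information in one answer. Theorem 3 bounds the cumulant attached to each small subgraph, and then the number of copies of that subgraph in any set of $Q$ pairs.

## 4 Comparison of designs

We compare rates and report no simulations. The table omits logarithms and the factor $n^\gamma$. The lower bounds in its last two rows are for low-degree estimators, and the upper bounds for uniform sampling are those of Xu (2018).

| | $\mathcal B_K$, $K\le\sqrt n$ | Lipschitz |
|---|---|---|
| Unlimited time, adaptive | $n/Q$ | $n/Q$ |
| Efficient, uniform sampling | $\min\{1,nK/Q\}$ | $(n/Q)^{2/3}$ |
| Efficient, best design | $n/Q+\min\{K/\sqrt Q,\,n^{-1/2}\}$ | $n/Q+Q^{-1/3}$ |

For example, let $K=n^{0.45}$ and $Q=n^{1.45}$. Under uniform sampling, estimators of polylogarithmic degree achieve no polynomial rate. The spectral start gives $n^{-0.275}$. The staircase gives the minimax rate $n^{-0.45}$.

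For Lipschitz graphons the spectral start already gives the right exponent, and the staircase supplies the nearly linear running time.

## 5 Concluding remarks

With a well-chosen design, blockmodel approximation is efficient and statistically optimal for budgets up to nearly $n^{3/2}$. Expression (1) gives the exponent for all budgets.

The results have three limits. Theorem 3 concerns low-degree estimators and non-adaptive designs, so it is only evidence about general polynomial-time algorithms. The benchmark $\mathrm{app}_K$ excludes blocks of measure below $1/K$. The constant in Theorem 1 grows rapidly as $\gamma\to0$.

## References

- E. Airoldi, T. Costa, S. Chan (2013). Stochastic blockmodel approximation of a graphon: Theory and consistent estimation. *NIPS*.
- S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi (2026). Query-limited community recovery in stochastic block models. arXiv:2606.02055.
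- S. Chan, E. Airoldi (2014). A consistent histogram estimator for exchangeable graph models. *ICML*.
- S. Chatterjee (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.* 43.
- L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva (2022). Maximum flow and minimum-cost flow in almost-linear time. *FOCS*.
- B. Chin, E. Mossel, Y. Sohn, A. Wein (2025). Stochastic block models with many communities and the Kesten–Stigum bound. arXiv:2503.03047.
- B. Even, C. Giraud, N. Verzelen (2024). Computation-information gap in high-dimensional clustering. *COLT*.
- H. Finner (1992). A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20.
- C. Gao, Y. Lu, H. Zhou (2015). Rate-optimal graphon estimation. *Ann. Statist.* 43.
- C. Gao, Y. Lu, Z. Ma, H. Zhou (2016). Optimal estimation and completion of matrices with biclustering structures. *JMLR* 17.
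- S. Gaucher, O. Klopp (2021). Optimality of variational inference for stochastic block model with missing links. *NeurIPS*.
- O. Klopp, A. Tsybakov, N. Verzelen (2017). Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.* 45.
- F. Krzakala, M. Mézard, F. Sausset, Y. Sun, L. Zdeborová (2012). Statistical-physics-based reconstruction in compressed sensing. *Phys. Rev. X* 2.
- Y. Luo, C. Gao (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.* 52.
- J. Mardia, K. Verchand, A. Wein (2024). Low-degree phase transitions for detecting a planted clique in sublinear time. *COLT*.
- A. Mazumdar, B. Saha (2017). Clustering with noisy queries. *NIPS*.
- T. Schramm, A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- R. Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
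- J. Xu (2018). Rates of convergence of spectral methods for graphon estimation. *ICML*.
- S.-Y. Yun, A. Proutiere (2014). Community detection via random and adaptive sampling. *COLT*.
- Y. Zhang, E. Levina, J. Zhu (2017). Estimating network edge probabilities by neighbourhood smoothing. *Biometrika* 104.

## A Proofs for Section 3.1

**Proof of Lemma 1.** Write $A,A'$ for the two halves and $b=|S|$. Then $\Lambda/b\le\delta$ and $\sqrt{\Lambda/(mb)}\le\delta$. For a fixed vector $g$ and a set $B$ disjoint from $S$, Hoeffding's inequality gives
$$|\langle\xi_B,g\rangle_S|\le C\|g\|_S\sqrt{\Lambda/(|B|b)}\tag{5}$$
except with probability $n^{-8}$.

Expand $\widehat d(i,a)=\langle x+\xi_i-\Pi\xi_A,\;x'+\xi_i-\Pi\xi_{A'}\rangle_S$. By (5), the terms linear in the noise total at most
$$C(\|x\|_S+\|x'\|_S)\sqrt\delta\le\tfrac1{16}(\|x\|_S^2+\|x'\|_S^2)+C'\delta .$$
Apart from $\|\xi_i\|_S^2$, the quadratic terms are $\langle\xi_A,\Pi\xi_i\rangle_S$, $\langle\xi_{A'},\Pi\xi_i\rangle_S$ and $\langle\xi_A,\Pi\xi_{A'}\rangle_S$, up to sign. In each, the second factor is independent of the first and has norm at most 1. So (5) bounds each by $C\delta$.

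The last claim follows in the same way by expanding $\|x+\xi_i-\xi_j\|_S^2$. ∎

## B Proofs for Section 3.2

For a large constant $C_1$, set
$$\delta=C_1\Big[\frac{n\Lambda+M^2}Q+n^{-1/2+\gamma}\Big]\qquad\text{or}\qquad\delta=C_1\Big[\frac{n\Lambda+M^2}Q+\frac M{\sqrt Q}\Big],$$
without and with the spectral start respectively. We show that each version has risk at most $C\Phi$, where $\Phi=\mathrm{app}_K(w)+\delta$. Theorem 1 follows by taking the version with the smaller $\delta$. If $\delta>1$ or $n$ is bounded, returning zero suffices, so we exclude these cases.

**Lemma 2.** The required subsets fit in $V$, and at most $Q$ pairs are inspected.

*Proof.* From $\delta\le1$ we get $M\le n/\sqrt{C_1}$, so $m_*\ge1$ and $|V'|\ge M$. Also $\rho\le1/C_1$, and $b(m)\le3\Lambda/(m\delta^2)$ for $m\le m_*$. Since $1/m_*\le\delta+80JM/n$, Steps 3 and 4 inspect at most
$$2n\,b(m_*)\le C(n\Lambda/\delta+M\Lambda/\delta^2)$$
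pairs. Step 6 inspects at most $2(n\Lambda+M^2)/\delta$.

Without the spectral start, $1/\delta\le n^{1/2-\gamma}$. The pivots and the rows of Step 2 number at most $5JMm_*\le n/8$. The probes number at most $(J+3)b(1)=o(n)$. Because $m_t/m_{t-1}\le Cn^{\gamma/2}$, Step 1 and each round of Step 2 inspect at most
$$CM\Lambda n^{\gamma/2}/\delta^2\le C'M\sqrt n/\delta\le C'(n+M^2)/\delta$$
pairs. This also bounds the term $M\Lambda/\delta^2$ above.

With the spectral start, $M/\delta\le n/C_1$, so $m_*=\lceil1/\delta\rceil$ and $b(m_*)\le Mm_*$. At most $11Mm_*\le n/3$ vertices of $V$ are used. The start inspects at most $CM^2/\delta^2$ pairs.

In both cases the total is at most $CQ/C_1$, with $C$ independent of $C_1$. Take $C_1\ge C$. ∎

Fix $\bar w\in\mathcal B_K$ with $\|w-\bar w\|_2^2\le\Phi$, and call its blocks the *true blocks*. Let
$$o_i=\bar w(u_i,\cdot),\qquad d(i,j)=\|o_i-o_j\|_{L^2}^2\le1 .$$
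On a probe set, $o_i$ also denotes the vector $(\bar w(u_i,u_s))_{s\in S}$. For a fixed $i\notin S$ we have $\mathbb E\|f_i-o_i\|_S^2\le\Phi$.

The following events hold except with probability $Cn^{-2}$.

- **(E1)** In the pivot set, in every set that gets blocked, and in the whole vertex set, each true block has a share between $3/4$ and $5/4$ times its measure.
- **(E2)** For every probe set and all $i,j$, we have $\|o_i-o_j\|_S^2\ge\frac12d(i,j)-20\delta$.
- **(E3)** The conclusion of Lemma 1 holds for all scores (2) and all distances in Step 1.

Event (E1) follows from Chernoff's bound, because all expected counts are at least $200\Lambda$. For (E2), a mean of $|S|\ge\Lambda/\delta$ independent $[0,1]$-valued variables with expectation $d\ge40\delta$ falls below $d/2$ with probability at most $n^{-5}$. There are at most $K^2$ pairs of true blocks. For (E3), condition on the labels and on the earlier steps of the same run. The pairs used in the current step have not been used before in that run.

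The errors bounded below are at most 1, and $n^{-2}\le\delta$. So failure of these events adds at most $C\delta$ to each expectation. The two runs of Steps 1–4 are analyzed separately, and we need no independence between them.

**Lemma 3.** Assume (E1). Suppose that there are real numbers $\nu_i$ and nonnegative numbers $e_i,e_a$ such that
$$\begin{aligned}\widehat d(i,a)-\nu_i&\ge\tfrac14d(i,a)-e_i-e_a&&\text{for all }i,a,\\ \widehat d(i,a)-\nu_i&\le e_i+e_a&&\text{if $i,a$ share a true block.}\end{aligned}\tag{6}$$
Then the blocking of $R$ satisfies
$$\operatorname{avg}_{i\in R}d(i,z(i))\le8\operatorname{avg}_ie_i+24\operatorname{avg}_ae_a .$$

*Proof.* In each true block, the ratio of rows to pivots lies between $\frac35|R|/M$ and $\frac53|R|/M$. Spreading its rows evenly over its pivots gives a map $z^*$ that satisfies (3). By (6) and the optimality of $z$,
$$\tfrac14\sum_id(i,z(i))\le\sum_i\big(2e_i+e_{z(i)}+e_{z^*(i)}\big).$$
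Under either map, each pivot receives at most $3|R|/M$ rows. ∎

Define the error of the current teams by
$$\tau=\operatorname{avg}_a\operatorname{avg}_{j\in A_a\cup A_a'}d(j,a).$$

**Lemma 4.** Each blocking in Steps 2–4 satisfies
$$\mathbb E\operatorname{avg}_{i\in R}d(i,z(i))\le C\big(\Phi+\mathbb E\tau+\mathbb E\operatorname{avg}_a\|(I-\Pi)o_a\|_S^2\big).$$

*Proof.* In Lemma 1 write $x=g+r$ and $x'=g+r'$, where $g=o_i-o_a$. Thus $r=(f_i-o_i)-(\Pi f_{A_a}-o_a)$, and similarly for $r'$. On (E3), the inequality of arithmetic and geometric means gives
$$\big|\widehat d(i,a)-\|\xi_i\|_S^2-\|g\|_S^2\big|\le\tfrac12\|g\|_S^2+C\big(\|r\|_S^2+\|r'\|_S^2+\delta\big).$$
With (E2), this gives (6) for $\nu_i=\|\xi_i\|_S^2$ and
$$e_i=C(\|f_i-o_i\|_S^2+\delta),\qquad e_a=C\big(\|\Pi f_{A_a}-o_a\|_S^2+\|\Pi f_{A'_a}-o_a\|_S^2\big).$$

We have $\mathbb Ee_i\le C\Phi$. For either half $A$ of the team of $a$,
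$$\|\Pi f_A-o_a\|_S^2\le2\operatorname{avg}_{j\in A}\|f_j-o_j\|_S^2+2\operatorname{avg}_{j\in A}\|o_j-o_a\|_S^2+\|(I-\Pi)o_a\|_S^2 .$$
Average this over the pivots and the two halves. The teams either cover each pivot twice, or are disjoint and fill half of a predetermined row set. So the first term has expectation at most $4\Phi$. The teams were formed without using $S$, so the second term has expectation $2\mathbb E\tau$. Now apply Lemma 3. ∎

**Lemma 5.** The blocking in Step 4 satisfies $\mathbb E\operatorname{avg}_{i\in V'}d(i,z(i))\le C\Phi$.

*Proof.* We first show that the final teams have $\mathbb E\tau\le C\Phi$.

*Steps 1 and 2.* Use the last part of Lemma 1 and argue as in Lemma 4. The quantity $\|y_a-y_{a'}\|_S^2-\|\xi_a\|_S^2-\|\xi_{a'}\|_S^2$ then obeys the two bounds in (6), with $e_a=C(\|f_a-o_a\|_S^2+\delta)$. The subtracted terms have the same sum for every permutation. Each true block contains at least two pivots, so some permutation without fixed points preserves the true blocks. Comparing it with $\sigma$ gives
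$$\operatorname{avg}_ad(a,\sigma(a))\le16\operatorname{avg}_ae_a .$$
Hence $\mathbb E\tau\le C\Phi$ after Step 1.

In each round of Step 2, the new teams fill half of the rows, so their error is at most $2\operatorname{avg}_id(i,z(i))$. Applying Lemma 4 $J$ times gives $\mathbb E\tau\le C\Phi$.

*Spectral start.* Write the stacked matrix as $Y=O+\Delta+\Xi$, where the summands have rows $o_i$, $f_i-o_i$ and $\xi_i$. The matrix $O$ has rank at most $K$, so $\|\widehat Y-Y\|_F\le\|O-Y\|_F$. It follows that
$$\|\widehat Y-O\|_F^2\le2\langle\Delta+\Xi,\widehat Y-O\rangle\le2\big(\|\Delta\|_F+\sqrt{2K}\,\|\Xi\|_{\rm op}\big)\|\widehat Y-O\|_F .$$
Given the labels, $\Xi$ has independent, centered, bounded entries, and between $|S|$ and $2|S|$ rows. Therefore $\mathbb E\|\Xi\|_{\rm op}^2\le C|S|$ (Vershynin, 2018, Theorem 4.4.5). By exchangeability, every row and every pivot has
$$\mathbb E\|\widehat y_i-o_i\|_S^2\le C(\Phi+K/|S|)\le C'\Phi .$$
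On (E2), condition (6) holds with $\nu_i=0$ and $e_j=2\|\widehat y_j-o_j\|_S^2+10\delta$, for rows and pivots alike. Lemma 3 gives $\mathbb E\tau\le C\Phi$.

*Steps 3 and 4.* If $\Pi_*=I$, Lemma 4 finishes the proof. Otherwise Lemma 4 gives $\mathbb E\operatorname{avg}_{s\in S_*}d(s,z(s))\le C\Phi$. The vector $(\bar w(u_a,u_{z(s)}))_{s\in S_*}$ lies in the range of $\Pi_*$. By the symmetry of $\bar w$ and (E1) for the pivots,
$$\operatorname{avg}_a\|(I-\Pi_*)o_a\|_{S_*}^2\le\operatorname{avg}_{a,s}\big(\bar w(u_a,u_s)-\bar w(u_a,u_{z(s)})\big)^2\le\tfrac54\operatorname{avg}_sd(s,z(s)).$$
Apply Lemma 4 once more. ∎

**Proof of Theorem 1.** Call the set of vertex pairs spanned by two estimated blocks, possibly equal, a *cell*. Let $\overline P$ be the average of $P$ on each cell.

*Bias.* Let $P^*=(\bar w(u_i,u_j))_{i,j\le n}$, and let $H$ be the projection of $\mathbb R^n$ that averages over the estimated blocks. On (E1),
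$$\|P^*-HP^*\|_F^2\le\sum_{i,j}(P^*_{ij}-P^*_{z(i)j})^2\le\tfrac54n\sum_id(i,z(i)).$$
By symmetry, $\|P^*-HP^*H\|_F\le2\|P^*-HP^*\|_F$. Among arrays constant on cells, $\overline P$ is the closest to $P$. Since $\mathbb E\,\mathrm{MSE}(P^*)\le\Phi$, Lemma 5 gives $\mathbb E\,\mathrm{MSE}(\overline P)\le C\Phi$.

*Variance.* Fix the labels and any partition into at most $2M$ blocks. For a cell with $N$ pairs, let $W=\rho N(\widehat P-\overline P)^2$, using the values on that cell. Bernstein's inequality gives
$$\Pr(|\widehat P-\overline P|>t)\le2e^{-3\rho Nt^2/8}\qquad(0<t\le1),$$
and the probability is zero for $t>1$. Hence $\mathbb Ee^{W/8}\le2$.

Different cells are independent. There are at most $4M^2$ cells and at most $(2M)^n$ partitions, so
$$\mathbb E\max_{\text{partitions}}\sum_{\text{cells}}W\le8\log\big((2M)^n2^{4M^2}\big)\le C(n\Lambda+M^2).$$
The maximum covers the data-dependent partition. Dividing by $\rho\binom n2$ gives $C\delta$. Finally, the sample in Step 6 is too large with probability at most $e^{-n/3}$. ∎

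**Proof of Corollary 1.** Use the version without the spectral start. Then $\delta\asymp n\Lambda/Q$ and $\mathrm{app}_K(w)=O(n/Q)$, which gives the risk.

For the time, put $q=Q/n\in[n^\gamma,n^{1/2-\gamma}]$ and ignore powers of $\Lambda$. Then $M^2$, $1/\delta$, $m_*$ and $b(m_*)$ are all of order $q$.

- The scores in Steps 1–3 take time $O(M^2n^{\gamma/2}/\delta^2)=O(q^3n^{\gamma/2})=O(Q)$.
- In Step 4, the scores of $i$ depend on $y_i$ only through its norm and at most $M$ block sums. They take time $O(b(m_*)+M^2)=O(q)$ per vertex.
- Step 6 takes time $O(Q)$.

It remains to solve the flow problems. Round the scores to multiples of $n^{-2}$, which the term $C\delta$ absorbs. A minimum-cost flow with $E$ arcs and polynomially bounded integer data can be found, with high probability, in time $E^{1+o(1)}$ (Chen et al., 2022). Repetition makes the failure probability at most $n^{-2}$. Here $E=O(nM)$, and $(nM)^{1+o(1)}=O(Q)$. ∎

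## C Proofs for Section 3.3

Let $1\le k\le n$ and $0<\epsilon\le1/4$. Let $\Sigma$ be a symmetric $k\times k$ matrix with independent uniform signs on and above the diagonal. Put $\chi(x)=\lceil kx\rceil$, with $\chi(0)=1$, and
$$w(x,y)=\tfrac12+\epsilon\,h(x)h(y)\,\Sigma_{\chi(x)\chi(y)} .$$
We use two choices of $h$.

- If $h(x)=\operatorname{sign}\sin(2\pi kx)$ and $k=\lfloor K/2\rfloor$, then $w\in\mathcal B_K$ up to a null set.
- If $h(x)=\sin(2\pi kx)$ and $2\pi\epsilon k^\alpha\le L$, then $w\in\mathcal H_\alpha$. Indeed, $h$ vanishes where $\chi$ jumps, so moving one argument by $t$ changes $w$ by at most $\min\{2\epsilon,2\pi\epsilon kt\}$.

Write $P_{ij}=\frac12+\epsilon X_{ij}$, with $X_{ij}=h_ih_j\Sigma_{\chi_i\chi_j}$. All the variables $h_i=h(u_i)$ and $\chi_i=\chi(u_i)$ are independent. Each $h_i$ is symmetric with $|h_i|\le1$, and $\mathbb EX_{ij}^2\ge1/4$. It suffices to bound the risk averaged over $\Sigma$.

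**Lemma 6.** If $Q\epsilon^2\le c\max\{k^2,n\log(2k)\}$, then every adaptive procedure has average risk at least $\epsilon^2/8$.

*Proof.* Let $Z_{ij}$ be $(\widehat P_{ij}-\frac12)/\epsilon$, clipped to $[-1,1]$. Put $\omega=\mathbb E\operatorname{avg}_{i<j}X_{ij}Z_{ij}$. The risk is at least $\epsilon^2(\frac14-2\omega)$, so we must show that $\omega\le1/16$.

We may assume that no pair is queried twice. Let $\mathbb P_0$ be the law under which the answers are fair coins independent of $(\Sigma,u)$. Given $(\Sigma,u)$, each answer contributes at most $4\epsilon^2$ to the Kullback–Leibler divergence from $\mathbb P_0$. The Donsker–Varadhan inequality therefore gives
$$\mathbb Eg\le4Q\epsilon^2+\log\mathbb E_0e^g\tag{7}$$
for every bounded function $g$ of $(\Sigma,u,Z)$. The same holds conditionally on any part of $(\Sigma,u)$.

*The term $k^2$.* Condition on $u$, and let $n_a=\#\{i:\chi_i=a\}$. Then
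$$\sum_{i<j}X_{ij}Z_{ij}=\sum_{a\le b}\Sigma_{ab}\mu_{ab},\qquad|\mu_{ab}|\le n_an_b .$$
Under $\mathbb P_0$ the $\mu_{ab}$ are independent of $\Sigma$, so this sum is subgaussian with scale $s=\sum_an_a^2$. By (7), its conditional mean is at most $s\sqrt{8Q\epsilon^2}$. Since $\mathbb Es\le2n^2/k$, we obtain $\omega\le C\sqrt{Q\epsilon^2}/k$.

*The term $n\log(2k)$.* By averaging over splits, it suffices to bound the correlation on $V\times V'$ for a fixed split with $|V|=\lfloor n/2\rfloor$. Condition on $\Sigma$ and the labels in $V'$. Let $\zeta_a=(h_j\Sigma_{a\chi_j})_{j\in V'}$, and let $\Gamma$ be the Gram matrix of these vectors under $\langle\cdot,\cdot\rangle_{V'}$.

For $a\ne b$, the product $\Sigma_{ax}\Sigma_{bx}\Sigma_{ax'}\Sigma_{bx'}$ has mean zero unless $x=x'$. So $\mathbb E\Gamma_{ab}^2\le1/|V'|+1/k\le3/k$. Hence $\mathbb E\|\Gamma\|_{\rm op}\le\mathbb E\|\Gamma\|_F\le2\sqrt k$.

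Under $\mathbb P_0$ and given $Z$, the variables $Y_i=h_i\langle Z_{i\cdot},\zeta_{\chi_i}\rangle_{V'}$, $i\in V$, are independent, symmetric and bounded by 1. Their variances are at most $\|\Gamma\|_{\rm op}/k$. Thus
$$\log\mathbb E_0e^{t\sum_iY_i}\le|V|(\cosh t-1)\|\Gamma\|_{\rm op}/k ,$$
and (7) gives
$$\omega\le\frac{4Q\epsilon^2}{t|V|}+\frac2{\sqrt k}\cdot\frac{\cosh t-1}t .$$
Take $t=\frac14\log k$ if $k$ exceeds a large constant, and $t=1/64$ otherwise. The last term is then at most $1/32$. So is the first, if $Q\epsilon^2\le cn\log(2k)$. ∎

**Proof of Theorem 2.** For $\mathcal B_K$, take the largest $\epsilon\le1/4$ that Lemma 6 allows. For $\mathcal H_\alpha$, apply the lemma twice:

- with $k=\lceil(Q/n)^{1/4}\rceil$ and $\epsilon^2=cn\log(2k)/Q$;
- with $k=\lceil Q^{1/(2\alpha+2)}\rceil$ and $\epsilon^2=cQ^{-\alpha/(\alpha+1)}$.

In both cases $2\pi\epsilon k^\alpha\le L$ when $c$ is small. ∎

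For a loopless multigraph $F$ on some of the vertices, let $\kappa(F)$ be the joint cumulant of $(X_e)_{e\in F}$.

**Lemma 7.** Let $F$ have $\ell$ edges and $v$ vertices, none isolated. Then $\kappa(F)=0$ unless all degrees are even, and
$$|\kappa(F)|\le\ell^{2\ell}\min\{1,k^{\ell/2+1-v}\}.$$

*Proof.* We use the formula
$$\kappa(F)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\mathbb E\prod_{e\in B}X_e,\tag{8}$$
where $\pi$ runs over partitions of the edges. The absolute coefficients sum to at most $\ell^\ell$. Since the $h_i$ are symmetric, $\pi$ contributes only if every part has even degrees. This proves the first claim and the bound $\ell^{\ell}$.

For the other bound, expand each variable as
$$X_{ij}=\sum_{a,b}h_ih_j1\{\chi_i=a,\chi_j=b\}\Sigma_{ab}.$$
By multilinearity, $\kappa(F)$ becomes a sum of cumulants indexed by colorings of the $2\ell$ edge ends. Suppose that the edges split into two nonempty sets sharing no vertex and no color. Then the two sets of variables are independent and the cumulant vanishes. Call the remaining colorings *linked*, and apply (8) to each of them.

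Fix a contributing $\pi$. Let $F_\pi$ be the disjoint union of its parts, with $v_\pi$ vertices. Even degrees give $v_\pi\le\ell$. The product of moments vanishes unless two conditions hold: the coloring is constant at each vertex of $F_\pi$, and every unordered color pair used by an edge is used at least twice. In that case the product is at most $k^{-v_\pi}$ in absolute value.

Consider the graph formed by the colors and color pairs in use. It has at most $\ell/2$ edges. We recover $F$ from $F_\pi$ by $v_\pi-v$ identifications of two vertices. Because the coloring is linked, identifying the corresponding colors makes the color graph connected. That graph therefore has at most $v_\pi-v+1$ components, and so at most $\ell/2+v_\pi-v+1$ vertices.

Thus at most $\ell^\ell k^{\ell/2+v_\pi-v+1}$ colorings contribute for this $\pi$. Multiply by $k^{-v_\pi}$ and sum over $\pi$. ∎

We need two published results.

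*The cumulant bound* (Schramm and Wein, 2022; see also Luo and Gao, 2024, Proposition 1). Suppose that the observations are conditionally independent Bernoulli variables with random means $P_e\in[\frac14,\frac34]$, for $e\in\Omega$. Every degree-$D$ estimator of a function $x$ of the latent variables has mean squared error at least
$$\mathbb Ex^2-\sum_{E\subseteq\Omega,\ |E|\le D}16^{|E|}\,\kappa\big(x,(P_e)_{e\in E}\big)^2 .$$

*Finner's inequality* (Finner, 1992). Attach independent variables to the vertices of a graph. For each edge $e$, let $g_e\in\{0,1\}$ depend only on the variables at its ends. If weights $\lambda_e>0$ sum to at most 1 at each vertex, then $\mathbb E\prod_eg_e\le\prod_e(\mathbb Eg_e)^{\lambda_e}$.

**Proof of Theorem 3.** (a) Condition on the design $\Omega$. Since $\mathbb EX_{ij}=0$, the cumulant bound shows that the average risk is at least $\epsilon^2(\frac14-U)$, where
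$$U=\frac1{n(n-1)}\sum_{i\ne j}\ \sum_{E\subseteq\Omega,\ 1\le|E|\le D}(16\epsilon^2)^{|E|}\kappa(E+ij)^2 .$$
Here $E+ij$ has a double edge if $ij\in E$.

Each nonzero term is an injective image of a *template*. A template is a multigraph on $\{1,\dots,v\}$ with a marked edge $12$, with $\ell-1$ further distinct edges, and with positive even degrees $\deg(x)$. In particular $v\le\ell$, and there are at most $\ell^{2(\ell-1)}$ templates with $\ell$ edges.

Give the edge $xy$ the weight
$$\lambda_{xy}=\frac1{\max\{\deg x,\deg y\}}\ge\frac1{\deg x}+\frac1{\deg y}-\frac12 .$$
These weights sum to at most 1 at each vertex, and to at least $v-\ell/2$ overall. The marked edge has weight at most $1/2$. So the other edges have total weight at least $p/2$, where $p=2v-\ell-1$. By Finner's inequality, at most
$$n^v\min\{1,(2Q/n^2)^{p/2}\}$$
maps send all unmarked edges into $\Omega$. This is the only place where the design enters.

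Put $\theta=\epsilon^2\max\{\sqrt{2Q}/k,\sqrt n\}$ and $s=\ell-v\ge0$. Then $p+2s=\ell-1$ and $p+s=v-1$. By Lemma 7, the template contributes at most $2\cdot16^{\ell-1}\ell^{4\ell}W$ to $U$, with $W$ as follows.

If $p\ge0$, then
$$W=n^{v-2}\Big(\frac{2Q}{n^2}\Big)^{p/2}\epsilon^{2(\ell-1)}k^{1-p}=\frac kn\Big(\frac{\sqrt{2Q}\,\epsilon^2}k\Big)^p(\sqrt n\,\epsilon^2)^{2s}\le\theta^{\ell-1}.$$
If $p<0$, then $v\le\ell/2$, and $W=n^{v-2}\epsilon^{2(\ell-1)}\le\theta^{\ell-1}$.

Using $\ell^4\le16^{\ell-1}$, we conclude that
$$U\le2\sum_{\ell=2}^{D+1}(256\,\ell^6\theta)^{\ell-1}\le\frac18\qquad\text{whenever }\theta\le cD^{-6}.$$
The risk is then at least $\epsilon^2/8$. It remains to choose the parameters.

- For $\mathcal B_K$, take $\epsilon^2=cD^{-6}\min\{K/\sqrt Q,n^{-1/2}\}$.
- For $\mathcal H_\alpha$, take $k=\lceil Q^{1/(4\alpha+2)}\rceil$ and $\epsilon^2=cD^{-6}\min\{k^{-2\alpha},n^{-1/2}\}$. Here $k^{-2\alpha}\le k/\sqrt Q$, so the condition on $\theta$ holds.

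(b) Let $\beta=Q/\binom n2$. The expected number of injective maps sending the unmarked edges into $\Omega$ is at most $n^v\beta^{\ell-1}$. The same calculation therefore bounds $\mathbb EU$, now with $\theta=\beta\epsilon^2\max\{n/k,\sqrt n\}$. For $\mathcal B_K$ with $K\le\sqrt n$, take $\epsilon^2=cD^{-6}\min\{1,nK/Q\}$. For $\mathcal H_1$, take $k=\lceil(Q/n)^{1/3}\rceil\le2\sqrt n$ and $\epsilon^2=cD^{-6}k^{-2}$. ∎
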